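\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\sk}{skew}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}

\begin{document}

\title{A fourth-root barrier for the almost sure convergence of equivariant recursive Fr\'echet means on Stiefel manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inductive Fr\'echet mean (FM) estimator on the Stiefel manifold $\St(p,n)$ stores one point and updates it with each observation. Chakraborty and Vemuri studied it for data confined to a regular geodesic ball. We determine what it costs to remove this restriction when $p\le n-2$. We allow every isometry-equivariant recursion that stores one point, with arbitrary randomization and unlimited memory for invariant quantities such as past distances. We construct two smooth positive densities, each with a unique nondegenerate FM, such that a recursion which is consistent for the second has, under the first, probability zero of converging at rate $k^{-\alpha}$ for any $\alpha>1/4$. The exponent is sharp: we give a recursion of this kind whose error after $k$ observations is almost surely $O(k^{-1/4}\log^4k)$ for every smooth positive density with a unique nondegenerate FM. For the same densities the sample FM attains every exponent below $1/2$, and so do recursions when the support lies in a regular ball.
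\end{abstract}

\section{Introduction}\label{intro}

The Fr\'echet mean (FM) of a distribution on a Riemannian manifold minimizes the expected squared distance to an observation. For streaming data it is usually estimated by moving the current estimate a short way along the geodesic to each new observation. Sturm \cite{sturm} analyzed this recursion in nonpositive curvature. Arnaudon et al.\ \cite{adpy} treated data in a regular ball, and Bonnabel \cite{bonnabel} studied Riemannian stochastic gradient descent in general. Chakraborty and Vemuri \cite{cv} proposed the recursion on the compact Stiefel manifold as a one-pass replacement for the sample FM. Their consistency theorem is stated for Gaussian samples supported in a regular ball.

Without a restriction on the support, the expected squared distance may have several local minima, and the recursion may settle in the wrong one. The sample FM has no such defect. We ask whether a better recursion can repair it while keeping the speed of the sample FM. A recursion could, for example, adapt its steps, add noise, test whether it is trapped, and restart.

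The closest positive result is due to Arnaudon and Miclo \cite{am}, whose annealing scheme finds the global mean on a compact manifold in probability, using a logarithmic cooling schedule. The root-$k$ results for Riemannian stochastic approximation \cite{adpy,tfbj,zs} assume convexity or that the iterates stay near the target.

The known lower bounds are of a different nature. Slow rates for the sample FM arise from a degenerate Hessian \cite{eh}, and no estimator is uniformly accurate near a distribution with several means \cite{heh}. The anytime lower bounds in \cite{gkkn,ks} concern step sizes for gradient descent and give losses of a constant or logarithmic factor. Work on estimation with finite memory \cite{cover,wwd} restricts the number of states. We know of no earlier polynomial separation between recursive estimators and the sample FM at a fixed smooth distribution with a unique nondegenerate mean.

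\subsection{Key Contributions}

Let $1\le p\le n-2$, and give $\St(p,n)$ the metric $\operatorname{trace}(U^TV)$ used in \cite{cv}. We consider recursions that are equivariant under $O(n)\times O(p)$ and store one point of the manifold, together with any amount of invariant information (Definition \ref{def:rec}). Our results are as follows.

(i) There are distributions $P$ and $Q$, with smooth positive densities and unique nondegenerate means, such that every recursion that is weakly consistent under $Q$ satisfies
\[
\limsup_{k\to\infty}k^{\alpha}d(M_k,\mu_P)=\infty\quad\text{almost surely under $P$, for all }\alpha>\tfrac14
\]
(Theorem \ref{thm:lower}). One may take $P$ to be a smoothly truncated Gaussian mixed with uniform noise.

(ii) One randomized recursion with invariant memory has almost sure error $O(k^{-1/4}\log^4k)$ for every smooth density with a unique nondegenerate mean (Theorem \ref{thm:upper}). This holds on every compact connected homogeneous space of dimension at least two.

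Thus the best almost sure exponent that a recursion can guarantee for all these distributions is exactly $1/4$. The exponent has the same origin in both results. A recursion can remember a direction only by displacing its estimate in that direction. At an isotropic distribution, a displacement of size $\delta$ changes the law of the invariant observations by $O(\delta^2)$, so it takes about $\delta^{-4}$ observations to read it back. The loss of low-order information under an unknown random group element is familiar from multi-reference alignment \cite{bnr}. Here the estimator itself controls the hidden displacement, and the main work is to show that it cannot amplify this displacement under $Q$ without also doing so under $P$.

The lower bound concerns almost sure rates, and we make no claim about rates in probability or in mean square. It does not cover methods that store a second point or a tangent vector. Nor does it cover rules that use fixed coordinates, such as the Cayley-type lifting map in \cite{cv}. Some restriction of this kind is necessary, because an arbitrary measurable rule can hide the whole sample in the digits of its estimate.

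Section \ref{theory} fixes the model. Section \ref{lower} proves the lower bound, and Section \ref{upper} gives the matching recursion. Section \ref{compare} records the faster rates of the sample FM and of recursions in a regular ball, and Section \ref{conc} concludes.

\section{Mathematical Background: Homogeneous spaces and recursions}\label{theory}

Let a compact Lie group $G$ act transitively by isometries on a connected Riemannian manifold $\cM$. Fix an origin $o$ with stabilizer $H$, and write $|m|=d(o,m)$. The volume $dx$ is normalized to have total mass one. The letters $c,C$ denote positive constants that may change from line to line.

\medskip\noindent{\bf Fr\'echet functions:} For a smooth function $f$ on $\cM$, let
\[
F_f(m)=\tfrac12\int d^2(m,x)f(x)\,dx .
\]
The map $f\mapsto F_f$ commutes with $G$. In particular $F_f$ is smooth, and $F_1$ is constant. If $f$ is the density of $X$, then $\nabla F_f(m)=-\E\Log_mX$, the logarithm being defined almost everywhere. Let $\cP$ be the class of distributions $P$ with a smooth density $f_P$ such that $F_{f_P}$ has a unique minimizer $\mu_P$, with positive definite Hessian there.

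A ball is \emph{regular} if its radius is less than $\frac12\min(\mathrm{inj}\,\cM,\pi/\sqrt\kappa)$, where $\kappa>0$ bounds the sectional curvature from above. Such a ball is convex. By \cite[Theorem 2.1]{afsari}, a distribution supported in a regular ball has a unique FM, which lies in the ball and is the only critical point of the Fr\'echet function there.

\medskip\noindent{\bf Recursions:} A \emph{frame at} $m$ is an element $\tau\in G$ with $\tau o=m$. The frames at $m$ form a coset of $H$ and carry a uniform probability measure $d\tau$.

\begin{definition}\label{def:rec}
Let $X_1,X_2,\dots$ be i.i.d.\ observations. A \emph{recursion} starts from a fixed point $M_0$. At step $k\ge0$, a frame $\tau_k$ at $M_k$ is drawn afresh from the uniform measure, and
\begin{equation}\label{eq:rec}
Y_k=\tau_k^{-1}X_{k+1},\qquad M_{k+1}=\tau_kZ_k .
\end{equation}
Here $Z_k\in\cM$ is an arbitrary measurable function of $k$, of $Y_0,\dots,Y_k$, and of an independent random seed.
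\end{definition}

This includes every rule of the form
\[
M_{k+1}=\Phi_k(M_k,X_{k+1},s_k),\qquad s_{k+1}=\Psi_k(M_k,X_{k+1},s_k),
\]
where $\Phi_k$ is equivariant and $\Psi_k$ is invariant in the first two arguments, and the memory $s_k$ lies in any measurable space. Indeed, one takes $Z_k=\Phi_k(o,Y_k,s_k)$ and $s_{k+1}=\Psi_k(o,Y_k,s_k)$. The geodesic inductive mean is the case $Z_k=\Exp_o\bigl(\frac1{k+1}\Log_oY_k\bigr)$.

\medskip\noindent{\bf The Stiefel manifold:} On $\St(p,n)=\{X\in\R^{n\times p}:X^TX=I_p\}$ let $G=O(n)\times O(p)$ act by left and right multiplication. Write
\[
o=\begin{bmatrix}I_p\\0\end{bmatrix},\qquad m=\begin{bmatrix}A\\B\end{bmatrix},\qquad S=\sk A=\tfrac12(A-A^T).
\]
The map $\xi(m)=(\xi_1,\xi_2)=(B,S)$ is the orthogonal projection onto $T_o\cM$. It is an $H$-equivariant chart near $o$, in which $\|\xi(m)\|\asymp|m|$. The group $H\cong O(p)\times O(n-p)$ acts by $(B,S)\mapsto(VBU^T,USU^T)$. Put
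\[
D_1(m)=\|B\|^2,\qquad D_2(m)=\|S\|^2 .
\]
By the first fundamental theorem for orthogonal groups \cite{weyl}, the $H$-invariant polynomials are generated by traces of words in $S$ and $B^TB$. Since $S$ is skew, we obtain:
\begin{itemize}
\item[(I)] There is no nonzero invariant homogeneous polynomial of degree $1$ or $3$. Those of degree $2$ are the linear combinations of $D_1$ and $D_2$.
\end{itemize}
When $p=1$ we have $S=0$, and all statements about the second component are to be omitted.

We will use the following elementary inequality twice.

\begin{lemma}\label{lem:mom}
Let $r\ge2$ be an integer, $x,\omega\ge0$, $|a|\le\frac12$ and $0\le\epsilon\le1$. Let $R\ge0$ be a random variable with
\[
\E R\le(1+a)x+K\omega,\qquad |R-x|^2\le K(x\omega+\omega^2+\epsilon x^2).
\]
Then $(\E R^r)^{1/r}\le(1+a+C\epsilon)x+C\omega$, where $C$ depends only on $r$ and $K$.
\end{lemma}

\begin{proof}
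Taylor's formula gives
\[
R^r\le x^r+rx^{r-1}(R-x)+C\bigl(x^{r-2}|R-x|^2+|R-x|^r\bigr).
\]
Also $x^{r-j}\omega^j\le x^{r-1}\omega+\omega^r$ for real $1\le j\le r$. Hence
\[
\E R^r\le(1+ra+C\epsilon)x^r+C(x^{r-1}\omega+\omega^r).
\]
Now use Bernoulli's inequality and $(u+v)^r\ge u^r+ru^{r-1}v+v^r$ for $u,v\ge0$.
\end{proof}

\section{A lower bound on the Stiefel manifold}\label{lower}

In this section $\cM=\St(p,n)$, $1\le p\le n-2$, and $G=O(n)\times O(p)$.

\begin{theorem}\label{thm:lower}
There are $P,Q\in\cP$ with positive densities and $\mu_P=o\ne\mu_Q$ such that the following holds for every recursion and every $\alpha>1/4$. If $d(M_k,o)=O(k^{-\alpha})$ with positive probability under $P$, then $M_k\to o$ with positive probability under $Q$.

Consequently, if $M_k\to\mu_Q$ in probability under $Q$, then $\limsup_kk^\alpha d(M_k,\mu_P)=\infty$ almost surely under $P$.
\end{theorem}

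We first construct $P$ and $Q$. We then compare the two trajectories of the estimate when the sequence $(Y_k,Z_k)$ is held fixed, and finally we compare the laws of that sequence.

\subsection{The two distributions}

Let $\rho_\theta\in H$ rotate rows $p+1$ and $p+2$ through the angle $\theta$. It also acts on $T_o\cM$ and on $\R^{n-p}$. Call a function $h$ on one of these spaces \emph{oscillating} if, for each $x$, the function $\theta\mapsto h(\rho_\theta x)$ is a linear combination of $e^{\pm4i\theta}$ and $e^{\pm5i\theta}$. An integrable oscillating function has integral zero.

\begin{proposition}\label{prop:PQ}
There are $P,Q\in\cP$ with positive densities such that $f_P$ is $H$-invariant, $f_Q-f_P$ is oscillating, and $\mu_P=o\ne\mu_Q$.
\end{proposition}

\begin{proof}
Let $b$ be a smooth radial probability density supported in a small ball about $o$, for example a Gaussian multiplied by a cutoff. By (I), $o$ is a critical point of $F_b$. It is therefore the unique minimizer, and $F_b(m)-F_b(o)\ge c|m|^2$. The Hessian at $o$ is $\lambda_1\|B\|^2+\lambda_2\|S\|^2$ with $\lambda_1,\lambda_2>0$. It suffices to find a smooth oscillating $h$ such that $F_b+F_h$ has a unique minimizer, which is nondegenerate and different from $o$. We then take $f_P=1-\varepsilon+\varepsilon b$ and $f_Q=f_P+\varepsilon h$ with $\varepsilon>0$ small.

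\emph{A Euclidean model.} Let $l=n-p\ge2$. We claim that there is an oscillating $g\in C_c^\infty(\R^l)$ such that
\begin{equation}\label{eq:model}
v\mapsto\tfrac12\lambda_1\|v\|^2-\pi\int\|v-w\|\,g(w)\,dw
\end{equation}
has a unique minimizer, which is nondegenerate and nonzero.

Write $v=(s\cos\theta,s\sin\theta,v')$ and let $\phi=-\chi(s,v')(\cos4\theta+\cos5\theta)$. Here $\chi\ge0$ is smooth, is compactly supported in $\{s>0\}$, and has a unique maximum point, which is nondegenerate. After multiplying $\chi$ by a large constant, $\frac12\lambda_1\|v\|^2+\phi$ has the required property. The property survives uniformly small $C^2$ perturbations.

Away from the origin, the Fourier transform of $\|v\|$ is a nonzero multiple of $\|\cdot\|^{-l-1}$. Let $g_0$ be a multiple of $(-\Delta)^{(l+1)/2}\phi$. It is smooth and oscillating, and it and its derivatives are $O(\|v\|^{-2l-1})$. For any $u$ with integral zero,
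\begin{equation}\label{eq:conv}
\sup_v\Bigl|\int\|v-w\|u(w)\,dw\Bigr|\le\int\|w\|\,|u(w)|\,dw .
\end{equation}
For the right multiple, $\phi+\pi\|\cdot\|*g_0$ is thus bounded and has Fourier transform supported at the origin, so it is constant. Let $g$ be $g_0$ times a radial cutoff at a large radius. Applying \eqref{eq:conv} to $g-g_0$ and its derivatives proves the claim.

\emph{Transfer to $\cM$.} Let $\iota$ be the isometry that changes the sign of the first column. It commutes with $\rho_\theta$. Along any path from $o$ to $\iota o$, the first column alone travels a distance of at least $\pi$. So $d(o,\iota o)=\pi$, and the minimizing geodesics $\gamma$ keep the other columns fixed and have first column $e_1\cos t+(0,w)\sin t$, where $w$ is a unit vector in $\R^l$.

For $\zeta\in T_o\cM$, let $\zeta^\flat\in\R^l$ be the first column of its lower block. By the first variation formula, the one-sided derivative of the distance when the endpoints have velocities $u_0,u_1$ is $\min_\gamma\{\langle u_1,\gamma'(\pi)\rangle-\langle u_0,\gamma'(0)\rangle\}$. Therefore
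\begin{equation}\label{eq:firstvar}
d\bigl(\Exp_o\delta u,\ \iota\Exp_o\delta\zeta\bigr)=\pi-\delta\|u^\flat-\zeta^\flat\|+o(\delta)\qquad(\delta\downarrow0).
\end{equation}
This is locally uniform in $u,\zeta$, because $d$ is Lipschitz.

Extend $g$ to an oscillating $\tilde g\in C_c^\infty(T_o\cM)$ by multiplying $g(\zeta^\flat)$ by a radial probability density in the remaining coordinates. Let $h_\delta\,dx$ be the image of the signed measure $\delta\tilde g(\zeta)\,d\zeta$ under $\zeta\mapsto\iota\Exp_o\delta\zeta$. For small $\delta$, the function $h_\delta$ is smooth and oscillating.

Applying $j\ge0$ Killing fields from $G$ to $h_\delta$ gives a function with integral zero, $L^1$ norm $O(\delta^{1-j})$, and support of diameter $O(\delta)$. These fields commute with $f\mapsto F_f$, and $d^2$ is Lipschitz. Hence the $j$-th derivatives of $F_{h_\delta}$ are $O(\delta^{2-j})$ on $\cM$. The case $j=0$ places all minimizers of $F_b+F_{h_\delta}$ within $O(\delta)$ of $o$. By \eqref{eq:firstvar},
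\[
u\mapsto\delta^{-2}\bigl[(F_b+F_{h_\delta})(\Exp_o\delta u)-F_b(o)\bigr]
\]
converges locally uniformly to \eqref{eq:model} evaluated at $u^\flat$, plus a positive definite quadratic form in the remaining coordinates. The bounds for $j\le3$ make the convergence locally $C^2$. So $h=h_\delta$ works for small $\delta$.
\end{proof}

\subsection{One step of the hidden chain}

For $J\in\{P,Q\}$ let
\[
\bar f_J(m,y)=\int_{\tau o=m}f_J(\tau y)\,d\tau .
\]
Under $J$, this is the conditional density of $Y_k$ given the past, when $M_k=m$. Given also $Y_k=y$ and $Z_k=z$, the next estimate is $m'=\tau z$, where the frame $\tau$ has density $f_J(\tau y)/\bar f_J(m,y)$. We call this transition the \emph{$J$-step with parameters} $(y,z)$. The density of $\tau$ is bounded above and below by positive constants.

The function $\bar f_P(\cdot,y)$ is smooth and $H$-invariant, and equals $f_P(y)$ at $o$. By (I), its gradient at $o$ vanishes. To treat $Q$ we use the following observation.
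\begin{itemize}
\item[(II)] If a smooth function of $(B,S)$ has no frequency of modulus less than $j$ along the orbits of $\rho_\theta$, then it is $O(\|B\|^j)$ near the origin.
\end{itemize}
Indeed, its Taylor term of degree $i<j$ in $B$ has only frequencies of modulus at most $i$, and so vanishes. Since $(\bar f_Q-\bar f_P)(\cdot,y)$ is oscillating, it is $O(\|B\|^4)$. Hence, uniformly in $m$ and $y$,
\begin{equation}\label{eq:fbar}
\bar f_J(m,y)/f_P(y)=1+O(|m|^2),\qquad J\in\{P,Q\}.
\end{equation}

Define
\[
W_1(m,z)=D_1(z),\qquad W_2(m,z)=D_2(z)+D_1(z)D_1(m).
\]

\begin{proposition}\label{prop:step}
There are functions $a_i(y,z)=O(|z|)$, $i=1,2$, with the following property. For $m,z$ in a fixed neighborhood of $o$, all $y$, and $\epsilon=|z|^2+|m|^4$, both the $P$-step and the $Q$-step satisfy
\begin{gather}
(1+a_i-C\epsilon)D_i(m)+cW_i\le\E D_i(m')\le(1+a_i+C\epsilon)D_i(m)+CW_i,\label{eq:mean}\\
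|D_i(m')-D_i(m)|^2\le C\bigl(D_i(m)W_i+W_i^2+|z|^2D_i(m)^2\bigr).\label{eq:incr}
\end{gather}
\end{proposition}

The essential point is that the coefficients $a_i$ are the same for $P$ and $Q$.

\begin{proof}
Let $\Delta=\xi(m')-\xi(m)$, so that
\begin{equation}\label{eq:expand}
D_i(m')=D_i(m)+2\langle\xi_i(m),\Delta_i\rangle+\|\Delta_i\|^2 .
\end{equation}

\emph{The quadratic term.} Complete $m$ to the orthogonal matrix
\[
\tau_m=\begin{bmatrix}A&A'\\B&B'\end{bmatrix},\qquad B'=(I-BB^T)^{1/2},\quad A'=-A^{-T}B^TB'.
\]
Write $\tau=\tau_m\sigma$ with $\sigma\in H$. Let $\hat A,\hat B$ be the blocks of $\sigma z$, and let $\hat S=\sk\hat A$. Then $\|\hat B\|^2=D_1(z)$, $\|\hat S\|^2=D_2(z)$, and
\[
\Delta_1=B(\hat A-I)+B'\hat B,\qquad
\Delta_2=\hat S+\sk\bigl((A-I)(\hat A-I)+A'\hat B\bigr).
\]
From $A^TA=I-B^TB$ we get $\|A-I\|\le C(\|S\|+\|B\|^2)$, and likewise for $\hat A$. Also $A'=-B^T+O(\|S\|\|B\|+\|B\|^3)$. It follows that
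\begin{align*}
\Delta_1&=\hat B+O(\|B\||z|),\\
\Delta_2&=\hat S-\sk(B^T\hat B)+O\bigl(\|S\||z|+\|B\|W_2^{1/2}\bigr).
\end{align*}
For uniform $\sigma$, the entries of $\hat B$ are uncorrelated and have equal variances, and $(\hat B,\hat S)$ has the same law as $(-\hat B,\hat S)$. Thus
\[
\int_H\|\hat S-\sk(B^T\hat B)\|^2d\sigma=D_2(z)+\frac{p-1}{2p(n-p)}D_1(z)D_1(m).
\]
The density of $\tau$ is bounded below. So, in a small enough neighborhood,
\begin{equation}\label{eq:noise}
\|\Delta_i\|^2\le C\bigl(W_i+|z|^2D_i(m)\bigr),\qquad
\E\|\Delta_i\|^2\ge cW_i-C|z|^2D_i(m).
\end{equation}
The first bound and \eqref{eq:expand} give \eqref{eq:incr}.

\emph{The linear term.} Let $u^J=\E\Delta$ for the $J$-step. This is smooth in $(m,y,z)$ and vanishes at $z=o$, so all its derivatives in $m$ are $O(|z|)$. For fixed $(y,z)$, the map $\xi\mapsto u^P$ is $H$-equivariant, and so is each of its Taylor terms.

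Pair the terms of $u_i^P$ of degrees $0,1,2$ with $2\xi_i$. We obtain invariant polynomials of degrees $1,2,3$ that vanish when $\xi_i=0$. By (I), their sum is $a_iD_i$ for some $a_i(y,z)=O(|z|)$. The Taylor remainder of $u_i^P$ is $O(|z||m|^3)$. For $i=1$ it is odd in $B$, and hence is $O(|z|\|B\||m|^2)$.

As a function of $m$, each entry of $\int\Delta\,(f_Q-f_P)(\tau y)\,d\tau$ has only frequencies of modulus at least $3$, because $\rho_\theta$ acts on $\Delta$ with frequencies $0,\pm1$. By (II), applied to this integral and to $\bar f_Q-\bar f_P$, we get $u^Q-u^P=O(|z|\|B\|^3)$. So for both values of $J$,
\[
2\langle B,u_1^J\rangle=a_1D_1(m)+O\bigl(|z||m|^2D_1(m)\bigr),\qquad
2\langle S,u_2^J\rangle=a_2D_2(m)+O\bigl(\|S\||z||m|^3\bigr).
\]
Now $|z||m|^2\le\epsilon$ and $|z|^2\|B\|^2\le CW_2$. For any fixed $\eta>0$, therefore,
\[
\|S\||z||m|^3\le C|z||m|^2D_2(m)+C\|S\||m|^2W_2^{1/2}\le C_\eta\,\epsilon D_2(m)+\eta W_2 .
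\]
Taking $\eta$ small and using \eqref{eq:expand} and \eqref{eq:noise} gives \eqref{eq:mean}.
\end{proof}

\subsection{Comparison of the trajectories}

Fix a deterministic sequence $(y_k,z_k)_{k\ge0}$. The \emph{$J$-chain} starts at $M_0$ and makes the $J$-step with parameters $(y_k,z_k)$ at time $k$. The laws of the $P$-chain and the $Q$-chain are equivalent on every finite time interval.

\begin{proposition}\label{prop:chain}
Let $\alpha>\beta>1/4$. Suppose that, with positive probability, the $P$-chain satisfies $|M_k|\le k^{-\alpha}$ for all large $k$. Then, with positive probability, the $Q$-chain satisfies $|M_k|\le k^{-\beta}$ for all large $k$.
\end{proposition}

\begin{proof}
Choose a large $k_0$ such that the event $\mathcal E=\{|M_k|\le k^{-\alpha}\text{ for all }k\ge k_0\}$ has positive probability for the $P$-chain. Since $|z_k|=d(M_k,M_{k+1})$ is deterministic, $|z_k|\le2k^{-\alpha}$ for $k\ge k_0$.

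\emph{Step 1: the steps are square summable.} Let $D=D_1+D_2$. For small $m$ and $z$, \eqref{eq:mean} gives
\[
\E D(m')-D(m)\ge c|z|^2-C(|z|+\epsilon)|m|^2\ge\tfrac c2|z|^2-C|m|^4 .
\]
Stop the $P$-chain at the first $k\ge k_0$ with $|M_k|>k^{-\alpha}$, and sum this inequality. As $D$ is bounded, we get $\Pr(\mathcal E)\sum_{k\ge k_0}|z_k|^2\le C+C\sum_kk^{-4\alpha}<\infty$. Hence $\epsilon_k=|z_k|^2+k^{-4\beta}$ is summable.

\emph{Step 2: moments for both chains.} Fix an integer $r\ge2$ with $r(\alpha-\beta)\ge1$. Take $k_1\ge k_0$ so large that $\sum_{k\ge k_1}\epsilon_k$ is below a small constant and $|a_i(y_k,z_k)|\le\frac12$ for $k\ge k_1$. Start either chain at time $k_1$ from a point $m$ with $|m|\le k_1^{-\alpha}$. Let $T$ be the first $k\ge k_1$ at which $|M_k|>k^{-\alpha}$ for the $P$-chain, or $|M_k|>k^{-\beta}$ for the $Q$-chain. The constants below do not depend on $k_1$ or $m$.

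Define deterministic sequences by $v_{i,k_1}=D_i(m)$ and
\[
v_{i,k+1}=\bigl(1+a_i(y_k,z_k)\bigr)v_{i,k}+w_{i,k},
\]
where $w_{1,k}=D_1(z_k)$ and $w_{2,k}=D_2(z_k)+D_1(z_k)v_{1,k}$. Put
\[
\Pi_{i,k}=\prod_{k_1\le j<k}\bigl(1+a_i(y_j,z_j)\bigr),\qquad
V_{i,k}=\frac{v_{i,k}}{\Pi_{i,k}}=D_i(m)+\sum_{k_1\le j<k}\frac{w_{i,j}}{\Pi_{i,j+1}},
\]
and
\[
R_{i,k}=\frac{D_i(M_{k\wedge T})}{\Pi_{i,k\wedge T}},\qquad
\omega_{i,k}=\mathbf 1_{\{k<T\}}\frac{W_i(M_k,z_k)}{\Pi_{i,k+1}} .
\]
By Proposition \ref{prop:step}, Lemma \ref{lem:mom} applies conditionally on the past, with $R=R_{i,k+1}$, $x=R_{i,k}$, $\omega=\omega_{i,k}$ and $a=C\epsilon_k$. Minkowski's inequality then gives
\[
\|R_{i,k+1}\|_{L^r}\le(1+C\epsilon_k)\|R_{i,k}\|_{L^r}+C\|\omega_{i,k}\|_{L^r}.
\]
For $i=1$ this yields $\|R_{1,k}\|_{L^r}\le CV_{1,k}$. That bound implies $\|\omega_{2,k}\|_{L^r}\le Cw_{2,k}/\Pi_{2,k+1}$, so we can treat $i=2$ in the same way. Thus, for both chains,
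\begin{equation}\label{eq:upper}
\|R_{i,k}\|_{L^r}\le CV_{i,k},\qquad i=1,2 .
\end{equation}

\emph{Step 3: the $P$-chain bounds $v_{i,k}$.} Call $m$ \emph{safe} if the $P$-chain started from it has $\Pr(T<\infty)\le\vartheta$, where $\vartheta\le\frac12$ is a small constant. The lower bound in \eqref{eq:mean} gives
\[
\E R_{i,k}\ge c\Bigl(D_i(m)+\sum_{k_1\le j<k}\E\,\omega_{i,j}\Bigr).
\]
For safe $m$ it follows that $\E R_{1,k}\ge cV_{1,k}$. By \eqref{eq:upper} and Cauchy--Schwarz, the event $\{T\le k\}$ contributes at most $C\sqrt\vartheta\,V_{1,k}$ to this expectation. For small $\vartheta$ we obtain the case $i=1$ of
\begin{equation}\label{eq:lower}
\E\bigl[D_i(M_k)\mathbf 1_{\{k<T\}}\bigr]\ge c\,v_{i,k}.
\end{equation}
This case implies $\E\,\omega_{2,j}\ge cw_{2,j}/\Pi_{2,j+1}$, so $\E R_{2,k}\ge cV_{2,k}$. After decreasing $\vartheta$, the same argument proves \eqref{eq:lower} for $i=2$. The left side of \eqref{eq:lower} is at most $Ck^{-2\alpha}$. Hence $v_{i,k}\le Ck^{-2\alpha}$ for all $k\ge k_1$ whenever $m$ is safe.

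\emph{Step 4: the $Q$-chain stays close.} Start the $Q$-chain from a safe point. On $\{T=k\}$, the point $M_k$ is still in the chart and $D(M_k)\ge ck^{-2\beta}$. By \eqref{eq:upper}, Step 3 and Markov's inequality,
\[
\Pr(T<\infty)\le C\sum_{k>k_1}k^{-2r(\alpha-\beta)}\le C/k_1<1
\]
if $k_1$ is large. Finally, by L\'evy's zero--one law for $\mathcal E$ and the Markov property, for all large $k_1$ the $P$-chain is at a safe point at time $k_1$ with positive probability. By equivalence on finite intervals, so is the $Q$-chain.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $P,Q$ from Proposition \ref{prop:PQ}, and fix a recursion. For $J\in\{P,Q\}$, let $\mathbf P_J$ be the law of the seed and of $(\tau_k,Y_k)_{k\ge0}$ when the data have law $J$. Define a second law $\tilde{\mathbf P}_J$ as follows: draw $Y_k$ from $P$, independently of the past, and then draw $\tau_k$ as in the $J$-step.

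The seed and the sequence $(Y_k,Z_k)$ have the same joint law under $\tilde{\mathbf P}_P$ as under $\tilde{\mathbf P}_Q$. Conditionally on them, $(M_k)$ is the $J$-chain under $\tilde{\mathbf P}_J$.

The likelihood ratio of $\mathbf P_J$ to $\tilde{\mathbf P}_J$ after $k$ steps is $\prod_{j<k}\ell_j$, where $\ell_j=\bar f_J(M_j,Y_j)/f_P(Y_j)$. The factors $\ell_j$ are bounded above and below, and have conditional mean one under $\tilde{\mathbf P}_J$. By \eqref{eq:fbar}, the conditional mean and variance of $\log\ell_j$ are $O(|M_j|^4)$ under both laws. Let
\[
\Omega_0=\Bigl\{\sum_k|M_k|^4<\infty\Bigr\}.
\]
By martingale convergence, the likelihood ratio has a finite positive limit almost surely on $\Omega_0$, under both laws. The Lebesgue decomposition for locally equivalent measures then shows that $\mathbf P_J$ and $\tilde{\mathbf P}_J$ are equivalent on $\Omega_0$. This is the argument of Kakutani and of Kabanov, Liptser and Shiryaev; see \cite[Chapter VII, \S6]{shiryaev}.

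Suppose that $|M_k|=O(k^{-\alpha})$ with positive $\mathbf P_P$-probability. After decreasing $\alpha$ slightly, the event that $|M_k|\le k^{-\alpha}$ for all large $k$ has positive $\mathbf P_P$-probability. It lies in $\Omega_0$, so it has positive $\tilde{\mathbf P}_P$-probability. The hypothesis of Proposition \ref{prop:chain} therefore holds for a set of sequences $(Y_k,Z_k)$ of positive probability. Hence $\tilde{\mathbf P}_Q(\Omega_0)>0$, and so $\mathbf P_Q(\Omega_0)>0$. On $\Omega_0$ we have $M_k\to o$.
\end{proof}

By Markov's inequality and the Borel--Cantelli lemma, the theorem also restricts moments. A recursion that is weakly consistent under $Q$ cannot satisfy $\E\,d^r(M_k,\mu_P)=O(k^{-r/2})$ under $P$ for any $r>4$.

\section{A recursion that attains the exponent}\label{upper}

In this section $\cM=G/H$ is any space as in Section \ref{theory}, of dimension $q\ge2$.

\begin{theorem}\label{thm:upper}
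There is a recursion such that, for every $P\in\cP$, almost surely
\[
d(M_k,\mu_P)=O\bigl(k^{-1/4}\log^4k\bigr).
\]
\end{theorem}

The recursion must detect a better point far away without going there. It moves slightly off its current estimate and uses the gradient of the Fr\'echet function as a reference direction. Finite differences, in the manner of Kiefer and Wolfowitz \cite{kw}, measure one random coordinate of this gradient in the frame in which an observation was seen. The next lemma shows that one coordinate per observation is enough.

\begin{lemma}\label{lem:decode}
Let $w$ be a uniform unit vector in $T_o\cM$. For each integer $L\ge1$ there is a continuous function $\psi_L(a,w,y)$, polynomial in $a\in\R$, such that
\[
\bigl|\E_w\psi_L(\langle u,w\rangle,w,y)-\tfrac12d^2(\Exp_ou,y)\bigr|\le1/L
\qquad(\|u\|\le L^3,\ y\in\cM).
\]
\end{lemma}

\begin{proof}
By Stone--Weierstrass, we can approximate $\frac12d^2(\Exp_ou,y)$ by a finite sum of products of continuous functions of $y$ and homogeneous polynomials in $u$. On homogeneous polynomials of degree $j$, the linear map $\varphi\mapsto\E_w[\varphi(w)\langle\cdot,w\rangle^j]$ is injective, because the $j$-th powers of linear forms span that space. It is therefore surjective, and each product has the required form.
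\end{proof}

Let $K_L\ge1$ bound $|\psi_L|$ and $|\partial_a\psi_L|$ for $|a|\le2L^3$. Choose integers $L_t\to\infty$ so slowly that $K_{L_t}+L_t^{q+1}\le\log t$ for all large $t$. These choices depend only on $\cM$.

\medskip\noindent{\bf Algorithm.} The recursion runs in epochs $t=1,2,\dots$, with
\[
N=2^t,\qquad\eta=t^{1/2}N^{-1/4},\qquad\delta=\delta_t=t^2N^{-1/4},\qquad L=L_t .
\]
To \emph{read} at the current point $x$ means to take $Z=o$ for $N$ steps and record the average $\hat F(x)$ of $\frac12d^2(o,Y)$. Below, $w_0,\dots,w_t$ are independent uniform unit vectors in $T_o\cM$, drawn afresh in each epoch.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{enumerate}
\item Make $N$ steps $Z=\Exp_o(N^{-3/4}\Log_oY)$. Call the resulting point $m$, and read there.
\item Make the step $Z=\Exp_o(\delta w_0)$. Call the new point $x_1$, and read there. Draw $R$ uniformly from $[0,L^2]$.
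\item For $i=1,\dots,t$, make the step $Z=\Exp_o(\eta w_i)$ and record the observation $Y^{(i)}$ seen at this step. Read at the new point $x_{i+1}$. Then compute
\[
\hat\Psi=\frac1t\sum_{i=1}^t\psi_L\Bigl(\frac R\delta\cdot\frac{\hat F(x_{i+1})-\hat F(x_i)}\eta,\ w_i,\ Y^{(i)}\Bigr).
\]
\item \emph{Restart}, by taking $Z$ uniform on $\cM$, if
\[
\hat F(x_1)-\hat F(m)<\delta^2/L\qquad\text{or}\qquad\hat\Psi<\hat F(m)-3/L .
\]
\end{enumerate}
\end{minipage}}
\end{center}

The points $m,x_i$ are named only for the analysis. The rule uses only the $Y$'s and its own randomness, as Definition \ref{def:rec} requires.

Fix $P\in\cP$, and write $F=F_{f_P}$ and $\mu=\mu_P$. Let $C_0$ bound the norm of the Hessian of $F$ on $\cM$. In the rest of this section $t$ is large, constants may depend on $P$, and all bounds are uniform in the past. Note that $d(x_i,m)\le\delta+t\eta=(1+t^{-1/2})\delta$.

\begin{proposition}\label{prop:remote}
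Let $x_i^*=\Exp_{x_i}\bigl(\frac R\delta\nabla F(x_i)\bigr)$. Given the past at the end of stage 1, the following hold with probability $1-O(t^{-2})$. Every reading in the epoch has error at most $\eta^2$. If $\|\nabla F(m)\|\le C_0\delta$, then
\[
\Bigl|\hat\Psi-\frac1t\sum_{i=1}^tF(x_i^*)\Bigr|\le\frac2L .
\]
\end{proposition}

\begin{proof}
Since $\eta^2=tN^{-1/2}$, Hoeffding's inequality shows that each of the $t+2$ readings fails with probability at most $2e^{-ct^2}$.

Suppose that $\|\nabla F(m)\|\le C_0\delta$. Let $\tau^{(i)}$ be the frame used in the step from $x_i$ to $x_{i+1}$, and let $u_i\in T_o\cM$ be the pullback of $\frac R\delta\nabla F(x_i)$ by $\tau^{(i)}$. Then $\|u_i\|\le CL^2\le L^3$. If the readings are accurate, Taylor's formula shows that the first argument of the $i$-th summand of $\hat\Psi$ is $\langle u_i,w_i\rangle+O(L^2\eta/\delta)$. Replacing it by $\langle u_i,w_i\rangle$ changes $\hat\Psi$ by $O(K_LL^2t^{-3/2})=o(1/L)$.

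Condition on $\tau^{(i)}$ and on everything before that step. The vector $w_i$ and the new observation $X$ are then independent, with their original laws. By Lemma \ref{lem:decode}, the conditional mean of $\psi_L(\langle u_i,w_i\rangle,w_i,Y^{(i)})$ is within $1/L$ of
\[
\tfrac12\E\,d^2\bigl(\Exp_ou_i,(\tau^{(i)})^{-1}X\bigr)=F(x_i^*).
\]
By Azuma's inequality, the average of the centered terms is at most $K_Lt^{-1/3}=o(1/L)$ in absolute value, except with probability $2e^{-ct^{1/3}}$.
\end{proof}

\begin{proposition}\label{prop:test}
Condition on the past at the end of stage 1, and fix $\varrho>0$.
\begin{enumerate}
\item[(a)] If $d(m,\mu)\le N^{-1/4}$, the probability of a restart is $O(t^{-2})$.
\item[(b)] If $d(m,\mu)\ge\varrho$, the probability of a restart is at least $c/\log t$.
\end{enumerate}
\end{proposition}

\begin{proof}
We work on the event of Proposition \ref{prop:remote}, which changes probabilities by $O(t^{-2})$. Write $x_1=\Exp_m(\delta w)$, where $w$ is a uniform unit vector at $m$. Put $g=\nabla F(m)/\delta$, and let $\Lambda$ be the Hessian of $F$ at $m$. Then
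\[
\frac{\hat F(x_1)-\hat F(m)}{\delta^2}=\varphi(w)+o(1/L),\qquad
\varphi(w)=\langle g,w\rangle+\tfrac12\langle\Lambda w,w\rangle .
\]

(a) Here $\|g\|=O(t^{-2})$ and $\Lambda\ge cI$, so the first condition for a restart fails. The second fails because $\hat\Psi\ge F(\mu)-2/L$ and $\hat F(m)\le F(\mu)+o(1/L)$.

(b) If $\|g\|>C_0$, then $\varphi\le0$ on the cap $\langle g,w\rangle\le-\|g\|/2$, and the first condition holds there. So assume $\|g\|\le C_0$. Then $\varphi$ is uniformly Lipschitz. If $\min\varphi\le1/(2L)$, then $\varphi\le3/(4L)$ on a set of probability at least $cL^{1-q}$, and again the first condition holds there.

It remains to treat the case $\min\varphi>1/(2L)$. For every unit vector $w$,
\[
\langle g+\Lambda w,w\rangle=\tfrac32\varphi(w)+\tfrac12\varphi(-w)>1/L .
\]
So $\|g+\Lambda w\|>1/L$, and the map $w\mapsto(g+\Lambda w)/\|g+\Lambda w\|$ of the unit sphere is homotopic to the identity. In particular it is onto. Choose $v$ with $\Exp_mv=\mu$ and $\|v\|=d(m,\mu)$. There are a unit vector $w_*$ and a number $0<R_*\le L\operatorname{diam}\cM$ with $R_*(g+\Lambda w_*)=v$.

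For a small constant $s>0$, consider the event $\|w-w_*\|\le s/L$, $R_*\le R\le R_*+s$. Its probability is at least $c_sL^{-q-1}\ge c_s/\log t$. In normal coordinates at $m$,
\[
\nabla F(x_i)/\delta=g+\Lambda w+O(\delta+t^{-1/2}).
\]
So on this event every $x_i^*$ is within $Cs+o(1)$ of $\mu$. Since the mean is unique, $F(m)-F(\mu)$ is bounded below by a positive constant depending on $\varrho$. For small $s$, Proposition \ref{prop:remote} shows that the second condition holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Consider stage 1, and put $\gamma=N^{-3/4}$. Let $e_j$ be the squared distance to $\mu$ after $j$ of its steps. Since the Hessian at $\mu$ is positive definite, there is $\varrho>0$ such that
\[
\E[e_{j+1}\mid\text{past}]\le(1-c\gamma)e_j+C\gamma^2\qquad\text{when }e_j\le(4\varrho)^2 .
\]
Let $T$ be the first $j$ with $e_j>(4\varrho)^2$. Then $e_j+C\gamma^2(N-j)$, stopped at $T$, is a nonnegative supermartingale for $j\le N$. Hence, for $0<s\le4\varrho$,
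\begin{equation}\label{eq:descent}
\Pr\Bigl(\max_{j\le N}e_j>s^2\Bigr)\le\frac{e_0+CN^{-1/2}}{s^2}.
\end{equation}
Iterating the drift inequality gives $\E[e_N\mathbf 1_{\{T>N\}}]=O(\gamma)$. So the probability that $T>N$ and $d(m,\mu)>N^{-1/4}$ is $O(N^{-1/4})$.

Call epoch $t$ \emph{good} if it ends within $2\delta_t$ of $\mu$. We have three conditional bounds.
\begin{enumerate}
\item From any starting point, epoch $t$ ends within $2\varrho$ of $\mu$ with probability at least $c/\log t$. Indeed, a restart lands there with constant probability. If $d(m,\mu)\ge\varrho$, we use Proposition \ref{prop:test}(b). If $d(m,\mu)<\varrho$, the epoch also ends there when it does not restart.
\item An epoch that starts within $2\varrho$ of $\mu$ is good with probability at least $1/2$. This follows from \eqref{eq:descent} with $s=4\varrho$ and Proposition \ref{prop:test}(a).
\item If epoch $t-1$ is good, then with probability $1-O(t^{-2})$ epoch $t$ is good and stays within $t\delta_t$ of $\mu$ throughout. This follows in the same way with $s=t\delta_t$, since $e_0\le9\delta_t^2$.
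\end{enumerate}
By the first two bounds and the conditional Borel--Cantelli lemma, almost surely infinitely many epochs are good. By the third, almost surely all late epochs are good and stay within $t\delta_t$ of $\mu$. During epoch $t$ the number of observations used is $k\asymp t2^t$, so $t\delta_t\asymp k^{-1/4}(\log k)^{13/4}$.
\end{proof}

\section{Comparison with the sample FM and with regular balls}\label{compare}

The barrier disappears if we store the sample, or if we restore the restriction on the support. Both facts are standard in substance. We include proofs so that all the rates are compared in the same almost sure sense.

\begin{proposition}\label{prop:compare}
Let $P\in\cP$.
\begin{enumerate}
\item[(a)] Almost surely, every sample FM of $X_1,\dots,X_k$ is within $O(\sqrt{\log k/k})$ of $\mu_P$.
\item[(b)] Suppose that $P$ is supported in a regular ball, and let $0<2\alpha<\beta<1$. The recursion $M_1=X_1$, $M_{k+1}=\Exp_{M_k}(k^{-\beta}\Log_{M_k}X_{k+1})$ satisfies $d(M_k,\mu_P)=O(k^{-\alpha})$ almost surely.
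\end{enumerate}
\end{proposition}

\begin{proof}
Write $F$ and $\mu$ as before. By compactness, $F(m)-F(\mu)\ge c\,d^2(m,\mu)$ on $\cM$.

(a) Let $\hat F_k$ be the empirical Fr\'echet function. Then $\hat F_k(m)-\hat F_k(\mu)$ is an average of i.i.d.\ terms bounded by $Cd(m,\mu)$. Apply Hoeffding's inequality on a net of mesh $1/k$. Almost surely, for all large $k$ and all $m$,
\[
\hat F_k(m)-\hat F_k(\mu)\ge c\,d^2(m,\mu)-Cd(m,\mu)\sqrt{\log k/k}-C/k .
\]
The left side is nonpositive at a sample FM, which gives the claim.

(b) The iterates stay in a closed regular ball, in which $\mu$ is the only critical point of $F$. Hence $\|\nabla F\|^2\asymp F-F(\mu)$ there. For $R_k=F(M_k)-F(\mu)$, Taylor's formula gives
\[
\E[R_{k+1}\mid\text{past}]\le(1-ck^{-\beta})R_k+Ck^{-2\beta},\qquad
|R_{k+1}-R_k|^2\le C\bigl(R_kk^{-2\beta}+k^{-4\beta}\bigr).
\]
By Lemma \ref{lem:mom}, $\|R_{k+1}\|_{L^r}\le(1-ck^{-\beta})\|R_k\|_{L^r}+C_rk^{-2\beta}$ for large $k$. So $\|R_k\|_{L^r}=O(k^{-\beta})$ for every $r$. Markov's inequality with large $r$ and the Borel--Cantelli lemma finish the proof.
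\end{proof}

\section{Conclusions}\label{conc}

We asked how far recursive FM estimation on the Stiefel manifold can be extended beyond a regular ball. For smooth densities with a unique nondegenerate mean, a randomized equivariant recursion that stores one point and invariant data can dispense with the support restriction entirely. On $\St(p,n)$ with $p\le n-2$, the best almost sure exponent that such a recursion can guarantee is $1/4$, whereas the sample FM attains every exponent below $1/2$. Two fixed distributions already force this loss.

We have determined the exponent but not the logarithmic factors. Our matching recursion uses its invariant memory, and we do not know whether a recursion with no auxiliary memory can attain the same exponent.

\begin{thebibliography}{99}

\bibitem{afsari} B.~Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. \emph{Proc. Amer. Math. Soc.} 139 (2011), 655--673.

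\bibitem{adpy} M.~Arnaudon, C.~Dombry, A.~Phan and L.~Yang. Stochastic algorithms for computing means of probability measures. \emph{Stochastic Process. Appl.} 122 (2012), 1437--1455.

\bibitem{am} M.~Arnaudon and L.~Miclo. A stochastic algorithm finding generalized means on compact manifolds. \emph{Stochastic Process. Appl.} 124 (2014), 3463--3479.

\bibitem{bnr} A.~S.~Bandeira, J.~Niles-Weed and P.~Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.} 2 (2019), 25--75.

\bibitem{bonnabel} S.~Bonnabel. Stochastic gradient descent on Riemannian manifolds. \emph{IEEE Trans. Automat. Control} 58 (2013), 2217--2229.

\bibitem{cv} R.~Chakraborty and B.~C.~Vemuri. Statistics on the (compact) Stiefel manifold: theory and applications. arXiv:1708.00045, 2017.

\bibitem{cover} T.~M.~Cover. Hypothesis testing with finite statistics. \emph{Ann. Math. Statist.} 40 (1969), 828--835.

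\bibitem{eh} B.~Eltzner and S.~F.~Huckemann. A smeary central limit theorem for manifolds with application to high-dimensional spheres. \emph{Ann. Statist.} 47 (2019), 3360--3381.

\bibitem{gkkn} R.~Ge, S.~M.~Kakade, R.~Kidambi and P.~Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. \emph{NeurIPS}, 2019. arXiv:1904.12838.

\bibitem{heh} S.~Hundrieser, B.~Eltzner and S.~F.~Huckemann. A lower bound for estimating Fr\'echet means. arXiv:2402.12290, 2024.

\bibitem{kw} J.~Kiefer and J.~Wolfowitz. Stochastic estimation of the maximum of a regression function. \emph{Ann. Math. Statist.} 23 (1952), 462--466.

\bibitem{ks} G.~Kornowski and O.~Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

\bibitem{shiryaev} A.~N.~Shiryaev. \emph{Probability}, second edition. Springer, 1996.

\bibitem{sturm} K.-T.~Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.} 338 (2003), 357--390.

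\bibitem{tfbj} N.~Tripuraneni, N.~Flammarion, F.~Bach and M.~I.~Jordan. Averaging stochastic gradient descent on Riemannian manifolds. \emph{COLT}, 2018.

\bibitem{weyl} H.~Weyl. \emph{The Classical Groups}. Princeton University Press, 1939.

\bibitem{wwd} Z.~Wu, Z.~Wang and M.~Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

\bibitem{zs} J.~Zhou and S.~Said. Fast, asymptotically efficient, recursive estimation in a Riemannian manifold. arXiv:1805.06811, 2018.

\end{thebibliography}

\end{document}
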